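\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\ym}{y_{\max}}
\providecommand{\keywords}[1]{\small\textbf{\textit{Keywords---}}#1}

\title{The Uniform Gap Problem for Reparametrized IGA Laplace Eigenfrequencies: Gap Law, Critical Mesh Ratio and Sharp Observability Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Galerkin discretization of the one-dimensional Dirichlet Laplacian by maximally smooth splines of degree $p$, under a $\mathcal C^2$ reparametrization $\phi$ with $\phi'>0$ and $\phi''\neq0$. We prove that the eigenfrequencies remain uniformly separated under mesh refinement for $p=1,2$ and, in the reduced (outlier-free) spline spaces, for every $p$. The inverse gaps are described by the GLT symbol, uniformly over the spectrum. In the standard spaces of degree $p\ge3$ there is a critical value of the ratio $\max\phi'/\min\phi'$. Up to this value the non-outlier eigenfrequencies are uniformly separated. Above it they are not, whenever a certain integral is an irrational multiple of $\pi$. For the reduced spaces we also find the sharp time of uniform observability of the unfiltered semi-discrete wave equation from the fine end of the mesh. For $\phi(x)=2^x-1$ this time is $2$ in every degree, as for the continuous equation.
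\end{abstract}

\noindent{\keywords{Laplace operator, Isogeometric Galerkin discretization, Reparametrization, Uniform gap, Outliers, Spectral symbol, Boundary observability.}}

\section{Introduction}

Isogeometric Analysis (IGA) with maximally smooth splines approximates almost the whole spectrum of the Laplace operator. The exceptions are a few spurious eigenvalues, called outliers. On uniform meshes they can be removed by imposing additional boundary conditions, which leads to the reduced spaces of \cite{HHRS} and the optimal spaces of \cite{MSS}; see also \cite{LMRSS}.

Control theory needs more than spectral accuracy. The wave equation on $(0,1)$ is observable from one endpoint in any time $T>2$ because its eigenfrequencies $k\pi$ are separated by $\pi$. On uniform meshes the highest discrete eigenfrequencies cluster, and the observability constant blows up under refinement \cite{IZ}. Ervedoza, Marica and Zuazua \cite{EMZ} found that a strictly concave reparametrization restores uniform observability for finite differences and linear finite elements. Their proof uses multipliers. They observed a uniform gap between the eigenfrequencies only numerically.

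Bianchi and Serra-Capizzano \cite{BS} then used Generalized Locally Toeplitz (GLT) theory to prove an averaged gap property for several schemes, IGA included. Lamsahel, El Akri and Ratnani recorded the uniform gap as an open problem in \cite{LER24}, and obtained it under the hypothesis that the index of the smallest gap stays bounded. In \cite{LER25}, which is our starting point, they proved a uniform discrete Weyl law and located the non-outlier eigenfrequencies on $n$ elements up to an error $o(n)$. To resolve a gap one needs differences of eigenfrequencies up to $o(1)$. Uniform gaps on non-uniform meshes are known for other schemes, such as mixed finite elements \cite{E} and, more generally, those satisfying the propagation condition of Ayd\i n \cite{A}. That condition fails for finite elements with consistent mass \cite{A}, and it is formulated for nodal schemes only.

In this paper we determine the individual gaps, in every degree and for the class of reparametrizations used in \cite{LER24,LER25}. The uniform gap holds for the reduced spaces. For the standard spaces of degree $p\ge3$ it can fail, because a strong grading moves the outliers of the coarse end inside the range of the symbol.

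\subsection{Main results}

Let $p\ge1$ and $m=\lfloor (p-1)/2\rfloor$. As in \cite{LER25}, the reparametrization belongs to
\[
\mathbf C_{[0,1]}=\{\phi\in\mathcal C^2([0,1]):\ \phi'>0,\ [\phi''>0\text{ or }\phi''<0],\ \phi(0)=0,\ \phi(1)=1\}.
\]
The reflection $x\mapsto1-x$ exchanges the two cases, so \emph{we assume $\phi''>0$ throughout}. The mesh is then finest at $x=0$. The GLT symbol is $e_p(\theta)/\phi'(x)^2$, with $e_p$ given by \eqref{eq:symbols}. We set
\[
\Psi(y)=\mu_2\Big\{(x,\theta)\in[0,1]\times[0,\pi]:\ \frac{\sqrt{e_p(\theta)}}{\phi'(x)}\le y\Big\},\qquad \ym=\frac{\sqrt{e_p(\pi)}}{\phi'(0)},
\]
where $\mu_2$ is the Lebesgue measure, and
\[
T_*=2\max_{[0,\ym]}\Psi',\qquad r_\phi=\frac{\phi'(1)}{\phi'(0)} .
\]
Let $\omega_1\le\omega_2\le\cdots$ be the discrete eigenfrequencies on $n$ elements, and put $\omega_0=0$. Those exceeding $n\ym$ are the outliers. The standard and reduced spaces are defined in Subsection \ref{sec:disc}; they coincide for $p\le2$. Our results are the following.

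\begin{enumerate}
\item \emph{Gap law} (Theorem \ref{thm:gap}). In the reduced space of any degree, as $n\to\infty$,
\begin{equation}\label{eq:law}
\max_{k}\Big|\frac{\pi}{\omega_{k+1}-\omega_k}-\Psi'\Big(\frac{\omega_k}{n}\Big)\Big|\longrightarrow0,
\qquad
\min_k(\omega_{k+1}-\omega_k)\longrightarrow\frac{2\pi}{T_*}>0 .
\end{equation}
In the standard space the same holds after deleting $2m$ eigenfrequencies.

\item \emph{Critical ratio} (Theorem \ref{thm:ratio}). For the standard space with $p\ge3$ there is a number $r_p>1$, depending only on $p$, with the following properties. If $r_\phi\le r_p$, the non-outlier eigenfrequencies have a uniform gap for large $n$. If $r_\phi>r_p$ and $\Psi(r_p\ym/r_\phi)/\pi$ is irrational, they do not.

\item \emph{Sharp observability time} (Theorem \ref{thm:obs}). In the reduced space, the semi-discrete wave equation is uniformly observable through the variational normal derivative at $x=0$ if $T>T_*$, and is not if $T<T_*$. No filtering is used. In the standard space with $p\ge3$ and the outliers filtered out, the same is true if $r_\phi\le r_p$, while for $r_\phi>r_p$ the observability constant grows exponentially for every $T$.

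\item \emph{An optimal mesh} (Corollary \ref{cor:two}). For $\phi(x)=2^x-1$ we have $T_*=2$ for every $p$. The reduced spaces then recover both the gap $\pi$ and the critical time $2$ of the continuous problem.
\end{enumerate}

Two known ideas enter the proofs. We obtain eigenvalue spacings from the derivative of a Pr\"ufer phase, as in the work of Last and Simon on Jacobi matrices \cite{LS}. We compute this derivative with discrete multipliers, in the spirit of \cite{IZ,EMZ}, and with defect measures, which were applied to non-uniform grids in \cite{MZ}. The additional ingredients are a unique continuation theorem for splines at the boundary and estimates that stay uniform at the frequencies where the group velocity vanishes at an endpoint.

\subsection{Outline of the Paper}

Section \ref{sec:prel} describes the discretization and the symbol. Section \ref{sec:bdry} treats the constant coefficient problem on a half-line. Section \ref{sec:energy} expresses the energy of a discrete wave through its boundary data and derives the local spacing. Section \ref{sec:gap} contains the gap theorems, Section \ref{sec:obs} the observability results, and Section \ref{sec:concl} some remaining questions.

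\section{Preliminaries}\label{sec:prel}

We write $a=\phi'$, $a_0=a(0)$ and $a_1=a(1)$. The degree $p$ and the map $\phi$ are fixed, and $c,C$ denote positive constants independent of $n$.

\subsection{Galerkin B-spline IGA Discretization}\label{sec:disc}

We use the stretched parametric variable $s=nx\in[0,n]$. A \emph{spline} is a $\mathcal C^{p-1}$ piecewise polynomial of degree at most $p$ with integer knots. The \emph{standard space} $V_n$ consists of the splines on $[0,n]$ with $u(0)=u(n)=0$. The \emph{reduced space}, also denoted by $V_n$, is defined by the additional conditions
\[
u^{(2j)}(0)=u^{(2j)}(n)=0,\qquad 1\le j\le m .
\]
In both cases $V_n^+$ is obtained by dropping the single condition $u(0)=0$. Put
\[
K(u,v)=\int_0^n\frac{u'v'}{a(s/n)}\,ds,\qquad M(u,v)=\int_0^na(s/n)\,uv\,ds,\qquad q_y=K-y^2M .
\]
A number $\omega>0$ is an eigenfrequency if some nonzero $u\in V_n$ satisfies $q_{\omega/n}(u,v)=0$ for all $v\in V_n$. For the standard space these are the numbers $\sqrt{\lambda^\phi_{k,h}}$ of \cite{LER25}.

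Let $\mathcal N_p$ be the cardinal B-spline supported in $[0,p+1]$, and let $B_j=\mathcal N_p(\cdot-j)$. Every spline on $[0,n]$ can be written as
\[
u=\sum_{j=-p}^{n-1}c_jB_j,\qquad u'=\sum_{j=-p+1}^{n-1}d_j\,\mathcal N_{p-1}(\cdot-j),\qquad d_j=c_j-c_{j-1}.
\]
The B-splines that are active on a cell form a basis of the polynomials there. Hence $\|u\|_{L^2}\asymp\|c\|_{\ell^2}$ and $\|u'\|_{L^2}\asymp\|d\|_{\ell^2}$, and all eigenfrequencies are $O(n)$. The $B_j$ with $0\le j\le n-p-1$ belong to $V_n$. For a sequence $\chi$ we write $\chi\odot u=\sum\chi_jc_jB_j$.

\subsection{The IGA GLT-Symbol}

Let $w=2-2\cos\theta$, $\xi_k=\theta+2\pi k$ and $S_j(\theta)=\sum_{k\in\Z}\xi_k^{-j}$. By Poisson's formula, the symbol $g_p$ of the Gram matrix of $(B_j)_{j\in\Z}$ and the function $e_p$ are
\begin{equation}\label{eq:symbols}
g_p=w^{p+1}S_{2p+2},\qquad e_p=\frac{w\,g_{p-1}}{g_p}=\frac{S_{2p}}{S_{2p+2}} .
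\end{equation}
We regard them as functions of $\theta\in[0,\pi]$ or of $w\in[0,4]$. The function $g_p$ is a polynomial of degree $p$ in $w$, and $\gamma_p\le g_p\le1$ with $\gamma_p=(4/\pi^2)^{p+1}$. The monotonicity of $e_p$ is known \cite{EFGMSS}; we need a stronger form.

\begin{lemma}\label{lem:symbol}
Let $\varepsilon_p=e_p(\pi)-\pi^2$.
\begin{enumerate}
\item[(i)] The function $e_p/w$ is nondecreasing. Consequently $de_p/dw\ge1$ on $[0,4]$, and $e_p(\pi)-e_p(\theta)\ge\frac{\pi^2}{4}(4-w)$.
\item[(ii)] On $[0,\pi]$ we have $e_p(\theta)\ge\theta^2$ and $e_p(\theta)\ge4e_p(\theta/2)$.
\item[(iii)] If $p\ge3$, then $p^2\varepsilon_p\le6\gamma_p$, $(p+1)^2\varepsilon_p\le10\gamma_p$ and $\gamma_p\le0.03$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $e_p(\theta)$ is a weighted mean of the $\xi_k^2$, we have $e_p(\theta)\ge\theta^2$.

(i) With $t=\cot(\theta/2)$ we have $1+t^2=4/w$ and
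\begin{equation}\label{eq:P}
S_{j+1}=\frac{P_j(t)}{2^{j+1}j!},\qquad P_0=t,\qquad P_{j+1}=(1+t^2)P_j' .
\end{equation}
The polynomial $P_j$ has positive coefficients at the exponents $j+1,j-1,\dots$, and no other terms. Write $P\prec\tilde P$ if the ratio of the coefficients of $\tilde P$ to those of $P$ is nondecreasing in the exponent. Differentiation preserves this relation. So does multiplication by $1+t^2$, because each new ratio lies between two consecutive old ones.

We claim that $P_j\prec P_{j+1}'$. This is clear for $j=0$. If it holds for $j$, then $P_{j+1}\prec(1+t^2)P_{j+1}''$. Adding the obvious relation $P_{j+1}\prec2tP_{j+1}'$ gives $P_{j+1}\prec P_{j+2}'$. It follows that $P_{2p}'/P_{2p-1}$ is nondecreasing in $t>0$. This quotient is a positive multiple of $w/e_p$, so $e_p/w$ is nondecreasing in $\theta$. Its values at $0$ and $\pi$ are $1$ and $e_p(\pi)/4\ge\pi^2/4$, which gives the two consequences.

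(ii) For even $j$ we have $2^jS_j(\theta)=S_j(\theta/2)+S_j(\pi-\theta/2)$. Thus $e_p(\theta)/4$ lies between $e_p(\theta/2)$ and the larger number $e_p(\pi-\theta/2)$.

(iii) For $p\ge3$, \eqref{eq:symbols} gives $\varepsilon_p\le\pi^2\sum_{k\ge1}(2k+1)^{-2p}\le11\cdot9^{-p}$. As $\gamma_p\ge0.4^{p+1}$, we get $\varepsilon_p\le28\cdot3.6^{-p}\gamma_p$, and the bounds follow.
\end{proof}

Let $\sigma=\sqrt{e_p}$ and $\sigma_*=\sigma(\pi)$. Then $\sigma'(0)=1$, $\sigma'>0$ on $[0,\pi)$ and $\sigma'(\pi)=0$. Let $\kappa$ be the inverse of $\sigma$, extended by $\kappa=\pi$ and $\kappa'=0$ on $[\sigma_*,\infty)$. It is absolutely continuous, and
\begin{equation}\label{eq:Psi}
\Psi(y)=\int_0^1\kappa(ya)\,dx,\qquad
\Psi'(y)=\int_0^1a\,\kappa'(ya)\,dx=\frac1y\int_{ya_0}^{ya_1}\kappa'(z)\,\frac{a}{a'}\big(x(z)\big)\,dz ,
\end{equation}
where $x(z)$ solves $ya(x)=z$. These formulas show that $\Psi'$ is continuous on $[0,\infty)$ (compare \cite{BS}), positive on $[0,\ym)$ and zero on $[\ym,\infty)$. They also give $\Psi'(0)=1$, so that $T_*\ge2$.

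Let $\tau$ be the unit shift, and let $w$ act on sequences as $2-\tau-\tau^{-1}$. For constant coefficients, the interior Galerkin equations form the recurrence
\begin{equation}\label{eq:rec}
(wg_{p-1}-z^2g_p)\,c=0 .
\end{equation}
Its extreme coefficients are negative, so its order is $2p$. Its characteristic roots are symmetric under inversion. By Lemma \ref{lem:symbol}(i), if $0\le z\le\sigma_*$, exactly two of them lie on the unit circle, counted with multiplicity, namely $e^{\pm i\kappa(z)}$. There are then $p-1$ roots inside the circle. If $z>\sigma_*$, no root lies on the circle.

Finally, Parseval's identity gives
\begin{equation}\label{eq:inv}
\|u'\|_{L^2}\le\sigma_*\|u\|_{L^2}
\end{equation}
for square integrable splines on $\R$ and for periodic splines. By odd reflection, \eqref{eq:inv} also holds under reduced boundary conditions. In particular, the reduced space has no outliers.

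\section{Boundary analysis}\label{sec:bdry}

In this section we work on $[0,\infty)$ with the form $Q_z(U,V)=\int(U'V'-z^2UV)\,ds$. In the standard case $\V^+$ is the space of all splines on $[0,\infty)$. In the reduced case we impose $U^{(2j)}(0)=0$ for $1\le j\le m$. Let $\V=\{U\in\V^+:U(0)=0\}$.

A \emph{$z$-solution} is a real $U\in\V^+$ such that $Q_z(U,V)=0$ for all compactly supported $V\in\V$. Its \emph{flux} $F(U)$ is defined by
\begin{equation}\label{eq:flux}
Q_z(U,V)=-F(U)\,V(0)\qquad\text{for all compactly supported }V\in\V^+ .
\end{equation}
We call $U$ \emph{tempered} if it grows at most polynomially. In that case \eqref{eq:flux} extends to exponentially decaying $V$.

For $p\ge3$, the Fourier transform of a spline with a multiple knot at $0$, sampled at the points $\xi_k$, lies in a plane of the following kind.

\begin{lemma}\label{lem:plane}
Let $\Pi$ be a nonconstant polynomial of degree at most $p-1$ with $\Pi(-\xi)=\overline{\Pi(\xi)}$ on $\R$. For $0<\theta\le\pi$, consider the vectors $\mathbf e=(\xi_k^{-p-1})_k$ and $\mathbf f=(\Pi(\xi_k)\xi_k^{-p-1})_k$ of $\ell^2(\Z)$. Let $Z>0$ be $w^{p+1}$ times their Gram determinant. Let $\lambda_1\le\lambda_2$ be the eigenvalues of the form $\sum\xi_k^2|x_k|^2$ on their span. Then
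\begin{equation}\label{eq:ritz}
\theta^2\le\lambda_1\le e_p(\theta)\le\lambda_2,\qquad \lambda_2\ge(2\pi-\theta)^2,
\end{equation}
and $Z$, $Z(\lambda_1+\lambda_2)$ and $Z\lambda_1\lambda_2$ are polynomials in $w$ of degree at most $p-1$.
\end{lemma}

\begin{proof}
The Rayleigh quotient of $\mathbf e$ is $e_p(\theta)$, so \eqref{eq:ritz} follows from the min--max principle. For real $\mu$, the Gram determinant of $\mathbf e,\mathbf f$ with respect to $\sum(\xi_k^2-\mu)|x_k|^2$ is
\[
\frac{Z(\lambda_1-\mu)(\lambda_2-\mu)}{w^{p+1}}=\sum_{k<l}\frac{(\xi_k^2-\mu)(\xi_l^2-\mu)}{(\xi_k\xi_l)^{2p+2}}\,|\Pi(\xi_k)-\Pi(\xi_l)|^2 ,
\]
by Lagrange's identity. The right side is even in $\theta$ and is $O(\theta^{-2p-2})$ at $0$. The entries of the Gram matrix are combinations of the $S_j$ with $j\ge2$. By \eqref{eq:P}, they are polynomials in $t$ divisible by $1+t^2$. The determinant is therefore a combination of $w^{-2},\dots,w^{-p-1}$, for every $\mu$.
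\end{proof}

\begin{proposition}[Boundary frequencies]\label{prop:out}
Let $H$ be the bounded self-adjoint operator on $\V\cap L^2$ associated with $\int U'V'$. In the reduced case $H\le\sigma_*^2$. In the standard case the spectrum of $H$ above $\sigma_*^2$ consists of $m$ eigenvalues $\rho_1^2\le\dots\le\rho_m^2$. The corresponding orthonormal eigenfunctions $\psi_1,\dots,\psi_m$ decay exponentially.
\end{proposition}

\begin{proof}
The reduced case is \eqref{eq:inv}. The reduced space has codimension $m$ in the standard one. By min--max, it suffices to take $p\ge3$ and to show that $Q_{\sigma_*}(U,U)>0$ for every real $U\ne0$ in its $L^2$-orthogonal complement.

The odd extension of $U$ is orthogonal to all $B_j$. Its Fourier transform is $(i\xi)^{-p-1}(\Pi(\xi)+A(\xi))$, where $A$ is $2\pi$-periodic and $\Pi(\xi)=2\sum_{j=1}^mU^{(2j)}(0)(i\xi)^{p-2j}$ is nonconstant. Hence $\mathbf f+A\mathbf e$ is orthogonal to $\mathbf e$ for almost every $\theta$. Its squared norm is then $Z/g_p$, and its Rayleigh quotient is $\lambda_1+\lambda_2-e_p(\theta)\ge2\pi^2-e_p(\theta)$. Lemma \ref{lem:symbol}(i) gives
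\[
2\pi\,Q_{\sigma_*}(U,U)\ge\int_0^\pi\big(2\pi^2-e_p(\theta)-e_p(\pi)\big)\frac Z{g_p}\,d\theta
\ge\int_0^\pi\Big(\frac{\pi^2}4(4-w)-\frac{2\varepsilon_p}{\gamma_p}\Big)Z\,d\theta .
\]
Fej\'er's inequality \cite{PS} states that a nonnegative cosine polynomial of degree at most $p-1$ satisfies $|\int_0^\pi Z\cos\theta|\le\cos\frac{\pi}{p+1}\int_0^\pi Z$. Thus $\int_0^\pi(4-w)Z\ge9(p+1)^{-2}\int_0^\pi Z$. Since $9\pi^2/4>20$, positivity follows from Lemma \ref{lem:symbol}(iii). Finally, square summable solutions of \eqref{eq:rec} decay exponentially.
\end{proof}

This agrees with the numerically observed number of outliers reported in \cite{MSS}. For $p\ge3$ we define the \emph{critical ratio}
\[
r_p=\rho_1/\sigma_*>1 .
\]

\begin{theorem}[Unique continuation]\label{thm:uc}
For $0\le z\le\sigma_*$, the map $U\mapsto(F(U),U(0))$ is an isomorphism from the space of tempered $z$-solutions onto $\R^2$.
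\end{theorem}

\begin{proof}
The tempered sequences $(c_j)_{j\ge-p}$ that satisfy \eqref{eq:rec} at all $j\ge0$ form a space of dimension $p+1$. Membership in $\V^+$ and the remaining test functions impose $p-1$ conditions in total. The space of tempered solutions thus has dimension at least $2$, and we only need injectivity. Put $\mu=z^2$.

\emph{Case 1: $z=0$.} By \eqref{eq:rec}, $U'$ converges exponentially to a constant. Affine functions are $0$-solutions, and after subtracting one we may assume that $U$ decays exponentially. Testing with cutoffs of the constant $1$ gives $F(U)=0$. Testing with $U$ then gives $U=0$. So every tempered $0$-solution equals $U(0)+F(U)s$.

\emph{Case 2: $z>0$, reduced conditions.} This includes $p\le2$. A tempered solution with $U(0)=0$ extends to an odd tempered solution on $\R$. The tempered solutions on $\R$ form a plane on which $\tau\ne\tau^{-1}$. Reflection conjugates $\tau$ to $\tau^{-1}$, so the odd solutions form a line. It suffices to exhibit one with nonzero flux.

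For $0<\theta\le\pi$, let $U_\theta(s)=\sum_k\xi_k^{-p-1}\sin\xi_ks$. This is the imaginary part of a multiple of the spline $\sum_je^{ij\theta}B_j$. Let $W_\theta(s)=-\sum_k\xi_k^{-p-2}\cos\xi_ks$ be its primitive. For compactly supported $V\in\V^+$,
\[
Q_{\sigma(\theta)}(U_\theta,V)=\int_0^\infty\big(U_\theta'+e_p(\theta)W_\theta\big)V'\,ds-e_p(\theta)S_{p+2}(\theta)V(0).
\]
The bracket is even. It is orthogonal to every $\mathcal N_{p-1}(\cdot-j)$, because $S_{2p}=e_pS_{2p+2}$. The even extension of $V'$ is a finite combination of these B-splines, so the integral vanishes. Hence $U_\theta$ is a $\sigma(\theta)$-solution with flux $e_pS_{p+2}$. By \eqref{eq:P}, this is positive unless $p$ is odd and $\theta=\pi$. In that case, since $e_p'(\pi)=0$, the derivative $\partial_\theta U_\theta|_{\theta=\pi}$ is an odd tempered $\sigma_*$-solution. Its flux is $-(p+2)e_p(\pi)S_{p+3}(\pi)\ne0$.

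\emph{Case 3: $z>0$, standard conditions, $p\ge3$.} Suppose that $U(0)=F(U)=0$. Extend $U$ by zero, and use $Q_z$ on the whole line. Then $Q_z(U,B_j)=0$ for all $j\in\Z$. Put $\Pi(\xi)=\sum_{j=1}^{p-1}U^{(j)}(0)(i\xi)^{p-j}$. If $\Pi=0$, then $U$ is a spline on $\R$ whose coefficients solve \eqref{eq:rec} and vanish for $j<0$, so $U=0$. We assume $\Pi\neq0$ and derive a contradiction.

Let $w_1=2-2\cos\kappa(z)$, $D=2-\tau-\tau^{-1}-w_1$ and $v=DU$. The operator $D$ annihilates the non-decaying modes, so $v$ decays exponentially. For an integer $l\ge2$, the restriction of $D^2U(\cdot+l)$ to $[0,\infty)$ is an exponentially decaying spline. Therefore
\[
Q_z\big(v,v(\cdot+l)\big)=Q_z\big(U,D^2U(\cdot+l)\big)=0,\qquad l\ge2 .
\]
These numbers are the Fourier coefficients of the even function $\Gamma(\theta)=\sum_k(\xi_k^2-\mu)|\hat v(\xi_k)|^2$. Thus $\Gamma$ is an affine function of $w$.

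Up to a unimodular factor, the vector $(\hat v(\xi_k))_k$ has the form $(w-w_1)\mathbf f+A(\theta)\mathbf e$. Since $Q_z(v,B_j)=0$ for all $j$, it is orthogonal to $\mathbf e$ for the form $\sum(\xi_k^2-\mu)|x_k|^2$. Computing its Gram determinant with $\mathbf e$ in two ways, we find
\[
G\,\Gamma=(w-w_1)Z(\lambda_1-\mu)(\lambda_2-\mu),\qquad G:=g_p\,\frac{e_p-\mu}{w-w_1}>0 .
\]
So $\Gamma=-L(w-w_1)$ for a constant $L$, and
\begin{equation}\label{eq:rigid}
Z(\mu-\lambda_1)(\lambda_2-\mu)=LG\qquad\text{for all }\theta\in(0,\pi].
\end{equation}
At $w=w_1$, \eqref{eq:ritz} shows that $L\ge0$. If $\mu<\pi^2$, then \eqref{eq:ritz} at $\theta=\pi$ gives $L<0$, a contradiction.

There remains the short interval $\pi^2\le\mu\le\pi^2+\varepsilon_p$. Let $Y=Z(\lambda_1+\lambda_2-2\pi^2)$. By Lemma \ref{lem:plane}, this is a polynomial in $w$ of degree at most $p-1$, positive on $(0,4)$. Let $\bar Y>0$ be its maximum on $[0,4]$. At $\theta=\pi$ we have $\mu-\lambda_1\le\varepsilon_p$ and $Z(\lambda_2-\mu)\le Y$, and Lemma \ref{lem:symbol}(i) gives $G\ge2\gamma_p$. Hence \eqref{eq:rigid} yields
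\[
L\le\frac{\varepsilon_p}{2\gamma_p}\,\bar Y .
\]
If $w\le4-\varepsilon_p$, then $\lambda_1\le e_p(\theta)\le\pi^2-\varepsilon_p$, and so
\[
Y\le Z(\lambda_2-\mu)=\frac{LG}{\mu-\lambda_1}\le\frac{LG}{\mu-e_p(\theta)}\le\frac{L}{w_1-w}.
\]
Since $4-w_1\le\varepsilon_p$, we obtain $0\le(4-w)Y\le L+\varepsilon_p\bar Y$ for such $w$. The same bound is trivial for $4-\varepsilon_p\le w\le4$. By Markov's inequality \cite{PS}, a polynomial of degree at most $p$ that maps $[0,4]$ into $[0,R]$ has derivative at most $p^2R/4$ in modulus there. We apply this to $(4-w)Y$, which vanishes at $w=4$. With Lemma \ref{lem:symbol}(iii), we get
\[
\bar Y\le\frac{p^2}{4}\,(L+\varepsilon_p\bar Y)\le\Big(\frac34+\frac32\gamma_p\Big)\bar Y<\bar Y .
\]
This contradiction completes the proof.
\end{proof}

For $0<z<\sigma_*$ and $\theta=\kappa(z)$, the coefficients of a tempered $z$-solution have the form $c_j=\alpha_1\cos j\theta+\alpha_2\sin j\theta+O(e^{-cj})$. Theorem \ref{thm:uc} allows us to define a quadratic form $\mathcal J_z$ on $\R^2$ by
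\begin{equation}\label{eq:J}
\mathcal J_z\big(F(U),zU(0)\big)=z^2g_p(\theta)\sigma'(\theta)(\alpha_1^2+\alpha_2^2).
\end{equation}
We also set $\mathcal J_0(\zeta)=|\zeta|^2$.

\begin{corollary}\label{cor:J}
For $0\le z\le\sigma_*$ there is no nonzero $z$-solution in $L^2$. For $0\le z<\sigma_*$ the form $\mathcal J_z$ is positive definite and has determinant $1$.
\end{corollary}

\begin{proof}
Let $U,\tilde U$ be tempered solutions, and let $\chi_j$ decrease linearly from $1$ to $0$ on $[R,2R]$. By \eqref{eq:flux},
\[
F(\tilde U)U(0)-F(U)\tilde U(0)=\sum_{i,j}Q_z(B_i,B_j)(\chi_j-\chi_i)\,c_i\tilde c_j .
\]
Let $R\to\infty$. If $U\in L^2$, it decays exponentially, and the right side tends to $0$ for every $\tilde U$. Theorem \ref{thm:uc} then gives $U=0$. If $0<z<\sigma_*$, the right side tends to $\alpha_1\tilde\alpha_2-\alpha_2\tilde\alpha_1$ multiplied by $\frac12\partial_\theta(wg_{p-1}-z^2g_p)=zg_p\sigma'$. The map $(\alpha_1,\alpha_2)\mapsto(F(U),zU(0))$ therefore has determinant $\pm z^2g_p\sigma'$, which proves the second claim.
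\end{proof}

\section{Energy and phase of discrete waves}\label{sec:energy}

We return to $[0,n]$. For $y\ge0$, a \emph{$y$-wave} is a real $u\in V_n^+$ such that $q_y(u,v)=0$ for all $v\in V_n$. There is then a number $F$ with
\begin{equation}\label{eq:green}
q_y(u,v)=-F\,v(0)\qquad\text{for all }v\in V_n^+ .
\end{equation}
The \emph{Cauchy data} and the \emph{mean energy} of $u$ are
\[
\zeta(u)=\big(F,\,yu(0)\big),\qquad \E(u)=\frac1n\int_0^n\Big(\frac{u'^2}{a(s/n)}+y^2a(s/n)u^2\Big)ds .
\]
Put $b_j=yc_j$ and $|u|_j^2=b_j^2+d_j^2$, with $d_{-p}=0$. Then $n\E(u)\asymp\sum_j|u|_j^2$. Below, $n$ may run through any infinite set of integers.

\begin{proposition}\label{prop:energy}
For each $y\in[0,\ym]$ there is a quadratic form $\mathcal H_y$ on $\R^2$ with the following properties.
\begin{enumerate}
\item[(i)] If $y<\ym$, then $\mathcal H_y=\Psi'(y)\mathcal J_{ya_0}$. The form $\mathcal H_{\ym}$ vanishes at some nonzero vector.
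\item[(ii)] Let $y_n\to y$, and let $u_n$ be nonzero $y_n$-waves such that
\begin{equation}\label{eq:H}
|u_n|_{n-i}^2=o\big(n\E(u_n)\big)\qquad\text{for each fixed }i\ge1 .
\end{equation}
Then $\zeta_n=\zeta(u_n)$ is nonzero for large $n$, and $\E(u_n)=\mathcal H_y(\zeta_n)+o(|\zeta_n|^2)$. If $y<\ym$, the energy density of $u_n$, normalized to mass one in the variable $x=s/n$, converges weakly to $a\,\kappa'(ya)\,dx/\Psi'(y)$.
\item[(iii)] Condition \eqref{eq:H} always holds in the reduced case. In the standard case it holds if $ya_1\notin\{\rho_1,\dots,\rho_m\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Normalize so that $\E(u_n)+|\zeta_n|^2=1$. We pass to subsequences freely and assume that $\zeta_n\to\zeta$. The main task is to show that $\E(u_n)\to\mathcal H_y(\zeta)$, which forces $\zeta\ne0$.

Let $\mathsf M_{ij}=M(B_i,B_j)$, and let $\mathsf A$ be the Gram matrix of the $\mathcal N_{p-1}(\cdot-j)$ with weight $1/a(s/n)$. The coefficients of $u_n$ satisfy
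\begin{equation}\label{eq:sys}
(\mathsf Ad)_j-(\mathsf Ad)_{j+1}=y_n(\mathsf Mb)_j\quad(0\le j\le n-p-1),\qquad b_j-b_{j-1}=y_nd_j .
\end{equation}
Away from the ends, both $b$ and $d$ therefore solve \eqref{eq:rec} with $z=y_na(j/n)$, up to an error bounded by $C/n$ times the neighbouring $|u_n|_i$.

\medskip\noindent\emph{Step 1: boundary profiles.} Put $z=ya_0$. Suppose that $|u_n|_j$ is bounded for each fixed $j$. Then $(y_nu_n,u_n')$ has a local limit, which we call a profile. If $y>0$, the profile is $(yU,U')$ for a $z$-solution $U$, and $a_0\zeta=(F(U),zU(0))$. If $y=0$, it is $(\zeta_2,U')$ for a $0$-solution $U$ with $F(U)=a_0\zeta_1$. By Theorem \ref{thm:uc}, tempered profiles correspond linearly and bijectively to $\zeta\in\R^2$.

The same construction applies at the right end, with parameter $ya_1$. If \eqref{eq:H} fails, then $u_n/\sqrt{n\E(u_n)}$ has there a nonzero square integrable profile that satisfies the Dirichlet condition. By Section \ref{sec:bdry}, this is possible only in the standard case with $ya_1\in\{\rho_1,\dots,\rho_m\}$. This proves (iii).

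Choose $\delta>0$ such that \eqref{eq:rec} has no root with modulus in $(1,e^\delta]$. We claim that $N_n=\max_je^{-\delta j}|u_n|_j$ is bounded. Suppose that $N_n\to\infty$, with the maximum attained at $j_n$. Since $|u_n|_j\le C\sqrt n$, we have $j_n=O(\log n)$. If $j_n\to\infty$, we translate by $j_n$ and divide by $|u_n|_{j_n}$. In the limit we get a nonzero solution of \eqref{eq:rec} on $\Z$ bounded by $e^{\delta j}$. This requires a root of modulus $e^\delta$, and there is none. If $j_n$ is bounded, then $u_n/N_n$ has a nonzero tempered profile with zero Cauchy data, contrary to Theorem \ref{thm:uc}. The claim follows, so $u_n$ has the tempered profile determined by $\zeta$.

\medskip\noindent\emph{Step 2: limit measures.} For $l\in\Z$, let $\nn^b_l$ be the weak limit of $\frac1n\sum_jb_jb_{j+l}\delta_{j/n}$, a measure on $[0,1]$. Define $\nn_l^d$ in the same way. By Step 1 and \eqref{eq:H}, indices at bounded distance from the ends do not contribute to these limits.

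We have $\nn^b_l=\nn^b_{-l}$ and $|\nn^b_l|\le\nn^b_0$. By \eqref{eq:sys}, for $\nn^b_0$-almost every $x$, the densities $d\nn^b_l/d\nn^b_0$ form a bounded even solution of \eqref{eq:rec} with parameter $ya(x)$. The same holds for $d$. Hence the measures are supported in the interval $[0,x_*]=\{x:ya(x)\le\sigma_*\}$, and
\[
\nn^b_l=\cos(l\theta)\,\nn^b_0,\qquad \nn^d_l=\cos(l\theta)\,\nn^d_0,\qquad \theta=\theta(x)=\kappa(ya(x)).
\]
The energy density thus converges to
\[
\mm=\mm^d+\mm^b,\qquad \mm^d=\frac{g_{p-1}(\theta)}{a}\,\nn_0^d,\qquad \mm^b=a\,g_p(\theta)\,\nn_0^b ,
\]
and $\E(u_n)\to\mm([0,1])$. If $y>0$, then $y^2\nn^d_0=w\,\nn_0^b$, so that $\mm^d=\mm^b$.

\medskip\noindent\emph{Step 3: a multiplier identity.} Let $\chi\in\mathcal C^1([0,1])$ with $\chi(1)=0$. Put $\chi_j=\chi(j/n)$ for $0\le j\le n-p-1$, and $\chi_j=0$ otherwise. We multiply the first equation in \eqref{eq:sys} by $\chi_j(c_{j+1}-c_{j-1})$ and sum by parts:
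\begin{multline}\label{eq:mult}
\sum_j\chi_j(d_{j+1}-d_{j-1})(\mathsf Ad)_j+\sum_j(\chi_j-\chi_{j-1})(d_{j-1}+d_j)(\mathsf Ad)_j\\
=\sum_j\chi_j(b_{j+1}-b_{j-1})(\mathsf Mb)_j .
\end{multline}
By symmetry, the right side equals $\sum_{i,j}(\chi_j\mathsf M_{ij}-\chi_{i+1}\mathsf M_{i+1,j+1})\,b_ib_{j+1}$. Away from the ends, with $j=i+l$, the coefficient in this sum is uniformly
\[
\frac1n\big[(l-1)\chi'a-\chi a'\big](i/n)\int_\R B_0B_l\,ds+o(1/n).
\]
By Step 2, the sum of these interior terms converges to
\[
\int\Big[\chi'\Big(\sin\theta\,\frac{\partial_\theta g_p}{g_p}-\cos\theta\Big)-\chi\,\frac{a'}a\cos\theta\Big]d\mm^b .
\]
In the same way, the interior terms on the left of \eqref{eq:mult} converge to
\[
\int\Big[\chi'\Big(\sin\theta\,\frac{\partial_\theta g_{p-1}}{g_{p-1}}-\cos\theta\Big)+\chi\,\frac{a'}a\cos\theta+\chi'(1+\cos\theta)\Big]d\mm^d .
\]
The finitely many terms at the right end tend to $0$, by \eqref{eq:H} and because $\chi_j=O(1/n)$ there. Those at the left end converge to $\chi(0)$ times a fixed quadratic form in the profile, hence in $\zeta$.

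Let $\Lambda(\theta)=\sin\theta\,\sigma'(\theta)/\sigma(\theta)$, with $\Lambda(0)=1$. It is positive on $[0,\pi)$ and vanishes at $\pi$. Note that $1+\cos\theta=\sin\theta\,\partial_\theta w/w$. Using $\mm^d=\mm^b$ if $y>0$, and $\theta\equiv0$ if $y=0$, we obtain
\begin{equation}\label{eq:transport}
\int_{[0,1]}\Big[\chi'\Lambda(\theta)+\chi\,\frac{a'}a\cos\theta\Big]d\mm=-\chi(0)\,\mathcal B(\zeta),
\end{equation}
where the quadratic form $\mathcal B$ does not depend on the sequence $u_n$.

If the profile is bounded, the same computation applies to the profile itself, with $a$ replaced by the constant $a_0$. It gives $\mathcal B(\zeta)=\Lambda(\kappa(z))\,\bar e$, where $\bar e$ is the mean energy density of the profile. For $z<\sigma_*$ all tempered profiles are bounded, and the definition of $\mathcal J_z$ yields
\begin{equation}\label{eq:B}
\mathcal B(\zeta)=\Lambda(\kappa(z))\,a_0\kappa'(z)\,\mathcal J_z(\zeta).
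\end{equation}
For $z=\sigma_*$, boundedness is one linear condition on $\zeta$. Since $\Lambda(\pi)=0$, the form $\mathcal B$ then vanishes at some nonzero vector.

\medskip\noindent\emph{Step 4: solution of \eqref{eq:transport}.} If $y=\ym$, the measure $\mm$ is concentrated at $0$, where $\theta=\pi$. By \eqref{eq:transport}, its mass is $\mathcal H_{\ym}(\zeta):=a_0\mathcal B(\zeta)/a'(0)$, as required.

Let $y<\ym$. On $(0,x_*)$, \eqref{eq:transport} is the linear differential equation $(\Lambda\mm)'=(a'/a)\cos\theta\,\mm$, with $\Lambda>0$. Its solutions are $\mm=C_0\,a\,\kappa'(ya)\,dx$. For these, $\Lambda\mm$ has density $C_0\sin\theta/y$ if $y>0$, and $C_0a$ if $y=0$. We integrate this part by parts in \eqref{eq:transport}. No boundary term arises at $x_*$, since either $x_*=1$ or $\theta(x_*)=\pi$. What remains is
\[
\chi(0)\big[\mathcal B(\zeta)-C_0\Lambda(\kappa(z))a_0\kappa'(z)\big]+\sum_{x\in\{0,x_*\}}\mm(\{x\})\Big[\chi'\Lambda(\theta)+\chi\frac{a'}a\cos\theta\Big](x)=0 .
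\]
Varying $\chi$ and using \eqref{eq:B}, we get $\mm(\{0\})=0$ and $C_0=\mathcal J_z(\zeta)$. We also get $\mm(\{x_*\})=0$, unless $x_*=1$ and $\theta(1)=\pi$. In view of \eqref{eq:Psi}, it only remains to show that $\mm(\{1\})=0$ in this exceptional case, that is, when $ya_1=\sigma_*$.

\medskip\noindent\emph{Step 5: the case $ya_1=\sigma_*$, propagating zone.} For $\mu$ near $\sigma_*^2$ we factor
\[
wg_{p-1}-\mu g_p=(w-W(\mu))\,G_\mu(w),
\]
where $W$ is smooth, $W(\sigma_*^2)=4$, $W'>0$ and $G_\mu(W(\mu))>0$. For $0\le k\le\epsilon_0n$, with $\epsilon_0$ small, put
\[
\mu_k=y_n^2\,a(1-k/n)^2,\qquad \lambda_k=4-W(\mu_k),\qquad X_k=\frac{(-1)^k}{\sqrt n}\,\big(G_{\mu_k}(w)\,c\big)_{n-p-k}.
\]
Write $\nabla X_k=X_{k+1}-X_k$. By \eqref{eq:sys}, for $k\ge1$,
\begin{equation}\label{eq:jacobi}
\nabla X_k-\nabla X_{k-1}+\lambda_kX_k=r_k,\qquad \|X\|_{\ell^2}\le C,\qquad\|r\|_{\ell^2}\le C/n .
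\end{equation}
Moreover $\lambda_0\to0$ and $c/n\le\lambda_{k+1}-\lambda_k\le C/n$. By Step 2, $\sum_kX_k^2\delta_{1-k/n}$ converges near $x=1$ to a measure comparable with $\mm$. The limit of $\sum_k(\nabla X_k)^2\delta_{1-k/n}$ is that measure multiplied by $4-w=O(1-x)$. Our goal is
\begin{equation}\label{eq:goal}
\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\sum_{k\le\epsilon n}X_k^2=0 .
\end{equation}

Let $k_*=o(n)$ be the first $k\ge0$ with $\lambda_k\ge0$. The quantity $I_k=(\nabla X_k)^2+\lambda_kX_kX_{k+1}$ is at least $\frac12(\nabla X_k)^2$ for $k\ge k_*$. By \eqref{eq:jacobi},
\[
I_k-I_{k-1}=\tfrac12(\lambda_k-\lambda_{k-1})\big(X_k^2+X_{k-1}^2-(\nabla X_{k-1})^2\big)+r_k(\nabla X_k+\nabla X_{k-1}).
\]
We sum this identity up to an index $k'$, multiply by $n$, and average over $k'\in[\epsilon n,2\epsilon n]$. We have $\sum_{k\le2\epsilon n}(\nabla X_k)^2\le C\epsilon+o(1)$, and the average of $nI_{k'}$ is at most $C\mm([1-2\epsilon,1-\epsilon])+o(1)$. Hence
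\begin{equation}\label{eq:allowed}
n\max_{k_*\le k<\epsilon n}(\nabla X_k)^2+\sum_{k_*\le k\le\epsilon n}X_k^2\le C\sqrt\epsilon+C\,\mm([1-2\epsilon,1-\epsilon])+o(1).
\end{equation}
The first two terms on the right tend to $0$ with $\epsilon$. So \eqref{eq:goal} will follow from $\sum_{k<k_*}X_k^2\to0$.

\medskip\noindent\emph{Step 6: the case $ya_1=\sigma_*$, evanescent zone.} Let $R=n^{1/3}$. Using \eqref{eq:allowed} on $[k_*,k_*+R]$, we find $X_{k_*}^2+R^2(\nabla X_{k_*})^2=o(1/R)$. Fix $L\ge1$. For $k_*-LR\le k\le k_*$ we have $|\lambda_k|\le CL/R^2$, provided $k_*>0$. On this range $R\sum|r_k|=O(R^{-3/2})$. The discrete Gronwall inequality for $(X_k,R\nabla X_k)$ then gives
\begin{equation}\label{eq:airy}
\sum_{\max(0,k_*-LR)\le k\le k_*}X_k^2\longrightarrow0 .
\end{equation}
This finishes the proof if $k_*/R$ is bounded. Assume from now on that $k_*/R\to\infty$, and fix a small $\eta>0$.

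Let $\chi$ be a cutoff equal to $1$ on $[\eta k_*,k_*-LR]$, supported in $[\eta k_*/2,k_*-LR/2]$, with $|\nabla\chi|\le C/(LR)$. On its support $-\lambda_k\ge cL/R^2$. Multiplying \eqref{eq:jacobi} by $\chi_k^2X_k$ gives
\[
\sum(\nabla(\chi X)_k)^2-\sum\lambda_k\chi_k^2X_k^2=\sum(\nabla\chi_k)^2X_kX_{k+1}-\sum r_k\chi_k^2X_k\le\frac{C}{L^2R^2}+\frac Cn .
\]
Therefore
\begin{equation}\label{eq:middle}
\sum_{\eta k_*\le k\le k_*-LR}X_k^2\le CL^{-3}+o(1).
\end{equation}

Finally, let $\chi$ equal $1$ on the last $2\eta k_*$ indices and vanish outside the last $3\eta k_*$ indices, with increments $O(1/(\eta k_*))$. Put $v=n^{-1/2}\chi\odot u_n$. Since $q_{y_n}(u_n,\chi^2\odot u_n)=0$,
\[
q_{y_n}(v,v)=-\frac1{2n}\sum_{i,j}q_{y_n}(B_i,B_j)(\chi_i-\chi_j)^2c_ic_j=O\big((\eta k_*)^{-2}\big).
\]
After the reflection $s\mapsto n-s$ we regard $v$ as an element of $\V\cap L^2$. Let $z_n=y_na_1$, so that $z_n^2\ge\sigma_*^2+ck_*/n$. We apply Proposition \ref{prop:out} and freeze the coefficient at $x=1$:
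\[
c\,\frac{k_*}n\|v\|^2-C\sum_i\langle v,\psi_i\rangle^2\le-Q_{z_n}(v,v)\le C\eta\,\frac{k_*}n\|v\|^2+\frac{C}{(\eta k_*)^2}.
\]
The sum over $i$ is absent in the reduced case. In the standard case, we test the equation of $u_n$ with $\psi_i$ truncated at distance $\eta k_*$. As $\psi_i$ decays exponentially, this gives $(\rho_i^2-z_n^2)\langle v,\psi_i\rangle=Q_{z_n}(v,\psi_i)=O(1/n)$. For $\eta$ small enough we conclude that $\|v\|^2=O(n/k_*^3)\to0$. Hence $\sum_{k\le\eta k_*}X_k^2\to0$. Together with \eqref{eq:airy} and \eqref{eq:middle}, where $L$ is arbitrary, this proves \eqref{eq:goal}.
\end{proof}

In the next statement $\omega_0=0$ is counted as an eigenfrequency.

\begin{proposition}[Local spacing]\label{prop:phase}
Let $\Omega_n\ge0$ with $\Omega_n/n\to y\in[0,\ym]$. In the standard case assume that $ya_1\notin\{\rho_1,\dots,\rho_m\}$. Fix $L>0$.
\begin{enumerate}
\item[(i)] If $y<\ym$, there is an eigenfrequency at bounded distance from $\Omega_n$. For large $n$, each eigenfrequency in $[\Omega_n-L,\Omega_n+L]$ is simple, and the next one lies at distance $\pi/\Psi'(y)+o(1)$.
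\item[(ii)] If $y=\ym$, then for large $n$ the interval $[\Omega_n-L,\Omega_n+L]$ contains at most one eigenfrequency, counted with multiplicity.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\omega\ge0$ stay at bounded distance from $\Omega_n$. Nonzero $\omega/n$-waves exist, because $\dim V_n^+=\dim V_n+1$. By \eqref{eq:green} and symmetry, any two of them have parallel Cauchy data. By Proposition \ref{prop:energy}, these data are nonzero for large $n$, uniformly in $\omega$. The waves therefore form a line, which depends smoothly on $\omega$. For a smooth generator $u$, write $\zeta(u)=|\zeta|(\cos\vartheta,-\sin\vartheta)$. Then $\omega$ is an eigenfrequency exactly when $\vartheta\in\pi\Z$, and it is simple.

For waves $u,\tilde u$ with parameters $t,\tilde t$, \eqref{eq:green} gives $(\tilde t^2-t^2)M(u,\tilde u)=\tilde Fu(0)-F\tilde u(0)$. Hence $2tM(u,u)=u(0)\partial_tF-F\partial_tu(0)$. We also have $-Fu(0)=q_t(u,u)$. Combining the two identities, we get $|\zeta|^2\partial_t\vartheta=K(u,u)+t^2M(u,u)$. With $t=\omega/n$, Proposition \ref{prop:energy} now gives, uniformly,
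\[
0<\frac{d\vartheta}{d\omega}=\frac{\E(u)}{|\zeta|^2}=\mathcal H_y(\cos\vartheta,-\sin\vartheta)+o(1).
\]
If $y<\ym$, the increment of $\omega$ over which $\vartheta$ increases by $\pi$ converges to
\[
\int_0^\pi\frac{d\vartheta}{\mathcal H_y(\cos\vartheta,-\sin\vartheta)}=\frac{\pi}{\sqrt{\det\mathcal H_y}}=\frac\pi{\Psi'(y)},
\]
by Corollary \ref{cor:J}. If $y=\ym$, the function $\mathcal H_y(\cos\vartheta,-\sin\vartheta)$ has a zero in every period. Then $\int_0^\pi d\vartheta/(|\mathcal H_y|+\epsilon)\to\infty$ as $\epsilon\to0$. So for large $n$ the phase cannot increase by $\pi$ on an interval of length $2L$.
\end{proof}

\section{Impact of reparametrization on the gap}\label{sec:gap}

For the standard space with $p\ge3$, Proposition \ref{prop:phase} excludes the values $y=\rho_i/a_1$. We treat them by cutting the interval at a point that waves of these frequencies cannot reach. Fix $\bar y$ and $\bar x\in(0,1)$ with
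\[
\frac{\sigma_*}{a(\bar x)}<\bar y<\min\Big\{\ym,\frac{\rho_1}{a_1}\Big\}.
\]
Let $J=\bar xn+O(1)$ be an integer. Let $V^L$ and $V^R$ be the subspaces of $V_n$ consisting of the functions supported in $[0,J]$ and in $[J,n]$, respectively. They are orthogonal for both $K$ and $M$.

\begin{lemma}\label{lem:cut}
Consider the standard space with $p\ge3$.
\begin{enumerate}
\item[(i)] List the eigenfrequencies of $V_n$ and of $V^L\oplus V^R$ in decreasing order. Corresponding terms differ by $O(e^{-cn})$ whenever one of them is at least $n\bar y$.
\item[(ii)] The $m$ largest eigenfrequencies of $V^R$ are $n\rho_i/a_1+\beta_i+o(1)$, with constants $\beta_i>0$ independent of $J$. The others are at most $n\sigma_*/a(J/n)$. The $m$ largest eigenfrequencies of $V^L$ are $n\rho_i/a_0+O(1)$, and the others are at most $n\ym$.
\item[(iii)] The conclusions of Propositions \ref{prop:energy}(ii) and \ref{prop:phase} hold for $V^L$ for every $y\in[\bar y,\ym]$. They remain true for the coefficient $a(s/\nu)$, where $\nu\ge n$ is real, $\nu=n+O(1)$, and frequencies are scaled by $\nu$.
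\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ be an eigenfunction of $V_n$, $V^L$ or $V^R$, or a wave for $V^L$, with parameter $\bar y\le y\le C$. Let $I$ be an interval of indices within distance $\epsilon n$ of $J$, and put $u_I=\mathbf 1_I\odot u$. For small $\epsilon$, \eqref{eq:inv} gives $-q_y(u_I,u_I)\ge c\|u_I\|^2$. On the other hand, $q_y(u,u_I)=0$. Hence
\[
\sum_{j\in I}c_j^2\le C\sum_{j\in I^+\setminus I}c_j^2,
\]
where $I^+$ is $I$ enlarged by $p$ indices on each side. Iterating this inequality, we get
\begin{equation}\label{eq:decay}
|c_j|\le Ce^{-cn}\|u\|\qquad\text{for }|j-J|\le\epsilon n/2 .
\end{equation}

(i) One inequality follows from min--max and the inclusion $V^L\oplus V^R\subset V_n$. For the other, we map $V_n$ to $V^L\oplus V^R$ by deleting $c_{J-p},\dots,c_{J-1}$. By \eqref{eq:decay}, this map is exponentially close to the identity on the span of the eigenfunctions with $\omega\ge n\bar y$. Min--max applies again.

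(ii) The reduced conditions define a subspace of codimension $m$ in $V^R$. By \eqref{eq:inv}, at most $m$ eigenfrequencies exceed $n\sigma_*/a(J/n)$. The reflected and truncated $\psi_i$ solve the equation for the pencil $(K,M)$ with eigenvalues $\rho_i^2/a_1^2$, up to a residual $O(1/n)$. This locates the $m$ largest eigenvalues up to $O(1/n)$.

The eigenvalues belonging to one value $\rho$ are at a fixed distance from the rest of the spectrum. By the quadratic residual bound \cite{M}, they agree up to $O(n^{-2})$ with the Ritz values on the corresponding eigenspace of $H$. For a unit vector $\psi$ of that eigenspace,
\[
\frac{K(\psi,\psi)}{M(\psi,\psi)}=\frac{\rho^2}{a_1^2}+\frac{a'(1)}{n\,a_1^3}\int_0^\infty s\,(\psi'^2+\rho^2\psi^2)\,ds+o(1/n).
\]
The integral is a positive definite form, which gives the expansion with $\beta_i>0$. The argument for $V^L$ is the same.

(iii) By \eqref{eq:decay}, a wave for $V^L$ satisfies \eqref{eq:sys} on all of $[0,n]$ up to exponentially small errors. It satisfies \eqref{eq:H} trivially. Steps 1--4 of the proof of Proposition \ref{prop:energy} apply unchanged, also with $a(s/\nu)$, since $\nu/n\to1$. Steps 5 and 6 are not needed, because $ya_1>\sigma_*$. The proof of Proposition \ref{prop:phase} is unchanged as well.
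\end{proof}

By the \emph{boundary eigenfrequencies} of the standard space we mean the $2m$ eigenfrequencies that correspond in Lemma \ref{lem:cut}(i) to the $m$ largest ones of $V^L$ and the $m$ largest ones of $V^R$.

\begin{theorem}[Gap law]\label{thm:gap}
Let $p\ge1$ and $\phi\in\mathbf C_{[0,1]}$. Let $\omega_1\le\omega_2\le\cdots$ be either all the eigenfrequencies of the reduced space, or those of the standard space with the $2m$ boundary eigenfrequencies deleted. Then \eqref{eq:law} holds.
\end{theorem}

\begin{proof}
By \eqref{eq:inv} and Lemma \ref{lem:cut}, the listed eigenfrequencies are at most $n\ym+o(1)$. Suppose that the first limit in \eqref{eq:law} fails. Then it fails along indices $k=k(n)$ with $\omega_k/n\to y\in[0,\ym]$. In the reduced case this contradicts Proposition \ref{prop:phase}, since $\Psi'$ is continuous and $\Psi'(\ym)=0$.

In the standard case the same argument applies if $y\le\bar y$, because no eigenfrequency near $ny$ has been deleted. If $y>\bar y$, the listed eigenfrequencies near $ny$ agree with those of $V^L$ up to $O(e^{-cn})$, and we use Lemma \ref{lem:cut}(iii).

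The first limit implies that the smallest gap is at least $2\pi/T_*-o(1)$. The reverse inequality follows from Proposition \ref{prop:phase}(i), for $V_n$ or $V^L$, at a maximum point of $\Psi'$.
\end{proof}

\begin{remark}
Since $\Psi'(0)=1$, summing the gaps gives $\omega_k/(k\pi)\to1$ whenever $1\le k=o(n)$. So the slope $\gamma$ in \cite[Theorem 3.1]{LER25} equals $\pi$, and the hypothesis $\beta=1$ of \cite[Corollaries 5.1 and 5.3]{LER25} is always satisfied.
\end{remark}

The boundary eigenfrequencies $n\rho_i/a_1+O(1)$ need not be outliers, since they may lie below $n\ym$. The next theorem describes the consequence.

\begin{theorem}[Critical ratio]\label{thm:ratio}
Let $p\ge3$ and $\phi\in\mathbf C_{[0,1]}$. Let $\delta_n$ be the smallest gap between consecutive non-outlier eigenfrequencies of the standard space.
\begin{enumerate}
\item[(i)] If $r_\phi\le r_p$, then $\delta_n\to2\pi/T_*$.
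\item[(ii)] If $r_\phi>r_p$ and $\Psi(\rho_1/a_1)/\pi$ is irrational, then $\liminf\delta_n=0$. More precisely, for each $\epsilon>0$ there is an integer $L$ such that $\min_{0\le i\le L}\delta_{n+i}<\epsilon$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $y_*=\rho_1/a_1=r_p\ym/r_\phi$.

(i) Here $y_*\ge\ym$. Since $\beta_i>0$, all boundary eigenfrequencies are outliers for large $n$. The claim follows from Theorem \ref{thm:gap}, as $\Psi'$ attains its maximum below $\ym$.

(ii) Here $\bar y<y_*<\ym$. Let $\Delta=\pi/\Psi'(y_*)$. Fix $L$, and keep $J=\lfloor\bar xn\rfloor$ fixed while $\nu$ runs through $[n,n+L]$. Consider $V^L$ with the coefficient $a(s/\nu)$. Let $\nu y(\nu)$ be its eigenfrequency of a fixed index, chosen so that $y(n)=y_*+O(1/n)$. By min--max, $y(\nu)=y_*+O(1/n)$ on the whole interval. By Lemma \ref{lem:cut}(iii) this eigenfrequency is simple, so $y(\nu)$ is continuously differentiable.

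We differentiate the Rayleigh quotient, using $\partial_\nu[a(s/\nu)]=-xa'(x)/\nu$ with $x=s/\nu$. This shows that $\nu y'(\nu)/y(\nu)$ is the mean of $xa'/a$ with respect to the normalized energy density of the eigenfunction. By Lemma \ref{lem:cut}(iii), uniformly in $\nu$,
\[
\nu y'(\nu)\longrightarrow\frac1{\Psi'(y_*)}\int_0^1x\,\partial_x\big[\kappa(y_*a(x))\big]\,dx=\frac{\pi-\Psi(y_*)}{\Psi'(y_*)} .
\]
Here we used $\kappa(y_*a_1)=\pi$. The bounded function $t(\nu)=\nu(y(\nu)-y_*)$ therefore satisfies
\[
t(n+i)=t(n)+i\Delta\big(1-\Psi(y_*)/\pi\big)+o(1),\qquad 0\le i\le L .
\]

On the mesh with $n+i$ elements, $V^L$ has the eigenfrequencies $(n+i)y_*+t(n+i)+l\Delta+o(1)$, for $l$ in any bounded set of integers. The space $V^R$ has the eigenfrequency $(n+i)y_*+\beta_1+o(1)$. Choose $L$ so that the numbers $i\Psi(y_*)/\pi$, $0\le i\le L$, are $\epsilon/(2\Delta)$-dense modulo $1$. Then, for some $i$, an eigenfrequency of $V^L$ and one of $V^R$ differ by at most $\epsilon/2+o(1)$. By Lemma \ref{lem:cut}(i), so do two eigenfrequencies of $V_{n+i}$. They are not outliers, because $y_*<\ym$.
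\end{proof}

\begin{remark}
The irrationality condition is generic. Along the segment $\phi_t(x)=(1-t)\phi(x)+tx$, the relevant value of $\Psi$ is $\int_0^1\kappa(\rho_1\phi_t'(x)/\phi_t'(1))\,dx$. It is strictly increasing in $t$ as long as $r_{\phi_t}>r_p$. The uniform gap thus fails for all but countably many such $t$. For orientation, a numerical evaluation, which plays no role in the proofs, gives $\rho_1^2\approx14.556$ for $p=3$. As $e_3(\pi)=168/17$, this means $r_3\approx1.21$.
\end{remark}

\section{Uniform boundary observability}\label{sec:obs}

The Galerkin semi-discretization of the wave equation on $(0,1)$ asks for $u(t)\in V_n$ such that
\begin{equation}\label{eq:wave}
\tfrac1nM(u_{tt},v)+nK(u,v)=0\qquad\text{for all }v\in V_n .
\end{equation}
It conserves the physical energy $E=\frac1{2n}M(u_t,\bar u_t)+\frac n2K(u,\bar u)$. We observe the variational normal derivative at the fine end,
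\[
\partial_hu(t)=-\tfrac1nM(u_{tt},\ell)-nK(u,\ell),\qquad \ell\in V_n^+,\quad\ell(0)=1 .
\]
By \eqref{eq:wave}, it does not depend on $\ell$. For a smooth solution of the continuous equation, the same expression is the derivative at $0$ in the physical variable. We say that a class of solutions is \emph{uniformly observable in time $T$} if there is a constant $C$ such that, for all large $n$ and all solutions in the class,
\begin{equation}\label{eq:obs}
E\le C\int_0^T|\partial_hu(t)|^2\,dt .
\end{equation}
A solution is \emph{outlier-filtered} if it involves only eigenfrequencies $\omega\le n\ym$.

\begin{theorem}[Sharp time]\label{thm:obs}
Let $\phi\in\mathbf C_{[0,1]}$ be convex.
\begin{enumerate}
\item[(i)] Consider either all solutions in the reduced space of degree $p\ge1$, or the outlier-filtered solutions in the standard space with $p\ge3$ and $r_\phi\le r_p$. This class is uniformly observable in every time $T>T_*$, and in no time $T<T_*$.
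\item[(ii)] In the standard space with $p\ge3$, for every $T$, the best constant in \eqref{eq:obs} over all solutions is at least $e^{cn}$ for large $n$. If $r_\phi>r_p$, the same is true over the outlier-filtered solutions.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Normalize the eigenfunctions by $\E(u_k)=1$, and let $F_k$ be their fluxes. For $u=\sum_{k,\pm}\alpha_k^\pm e^{\pm i\omega_kt}u_k$ we have
\[
E=\frac{n^2}2\sum_{k,\pm}|\alpha_k^\pm|^2,\qquad \partial_hu=n\sum_{k,\pm}\alpha_k^\pm F_k\,e^{\pm i\omega_kt}.
\]

We first show that $|F_k|\ge c$ for all the modes considered, when $n$ is large. By compactness, this follows from Proposition \ref{prop:energy}(ii), provided \eqref{eq:H} holds along every sequence of such modes. Proposition \ref{prop:energy}(iii) covers all cases except the standard space with $r_\phi=r_p$ and $\omega_k/n\to\ym$. In that case, \eqref{eq:decay} shows that the part of $u_k$ in $V^R$ solves the eigenvalue equation of $V^R$ up to an exponentially small residual. By Lemma \ref{lem:cut}(ii), $\omega_k$ is at distance at least $\frac12\min_i\beta_i$ from the eigenfrequencies of $V^R$. That part is therefore exponentially small, and \eqref{eq:H} holds.

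Ingham's inequality \cite{I} states that if real numbers $\nu_k$ are separated by $\Delta>0$ and $T>2\pi/\Delta$, then $\int_0^T|\sum\alpha_ke^{i\nu_kt}|^2dt\ge c(T,\Delta)\sum|\alpha_k|^2$. By Theorems \ref{thm:gap} and \ref{thm:ratio}(i), the numbers $\pm\omega_k$, $k\ge1$, are separated by $2\pi/T_*-o(1)$. This proves \eqref{eq:obs} for $T>T_*$.

Now let $T<T_*$ and $\epsilon>0$. By approximating a $T_*$-periodic function that vanishes on $[0,T]$, we find $\alpha_0,\dots,\alpha_L$ with
\[
\sum_l|\alpha_l|^2=1,\qquad\int_0^T\Big|\sum_l\alpha_le^{2\pi ilt/T_*}\Big|^2dt<\epsilon .
\]
Let $y<\ym$ be a maximum point of $\Psi'$. By Proposition \ref{prop:phase}, there are indices $k=k(n)\ge1$ with $\omega_k/n\to y$ and $\omega_{k+l}-\omega_k\to2\pi l/T_*$ for $0\le l\le L$. With suitable signs of the eigenfunctions, Proposition \ref{prop:energy} gives $F_{k+l}\to\mathcal H_y(1,0)^{-1/2}$. The solution $\sum_l\alpha_le^{i\omega_{k+l}t}u_{k+l}$ then satisfies $\int_0^T|\partial_hu|^2\le C\epsilon E$ for large $n$, with $C$ independent of $\epsilon$. So \eqref{eq:obs} fails.

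(ii) Let $\psi$ be a normalized eigenfunction of $V^R$ with eigenfrequency $\omega=n\rho_1/a_1+O(1)$. By \eqref{eq:decay}, it solves the eigenvalue equation of $V_n$ up to $O(e^{-cn})$. Its component on the eigenfrequencies outside $[\omega-1,\omega+1]$ is therefore $O(e^{-cn})$. We remove this component and take the result as initial position, with zero initial velocity. On $[0,T]$, the solution and its second time derivative agree with those of $\cos(\omega t)\psi$ up to $O(e^{-cn})$. Choosing $\ell$ supported in $[0,J]$, we get $\partial_hu=O(e^{-cn})$, whereas $E\ge c$. If $r_\phi>r_p$, then $\rho_1/a_1<\ym$, and this solution is outlier-filtered.
\end{proof}

We saw in Section \ref{sec:prel} that $T_*\ge2$. One mesh attains this bound in all degrees.

\begin{corollary}\label{cor:two}
Let $\phi(x)=2^x-1$ and $p\ge1$. Then $T_*=2$. In the reduced space, the smallest gap converges to $\pi$, and all solutions of \eqref{eq:wave} are uniformly observable in every time $T>2$.
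\end{corollary}

\begin{proof}
Here $a/a'=1/\ln2$, $a_0=\ln2$ and $a_1=2\ln2$. With $z=y\ln2>0$, \eqref{eq:Psi} becomes
\[
\Psi'(y)=\frac{\kappa(2z)-\kappa(z)}{z}.
\]
Let $\theta=\kappa(2z)$. Lemma \ref{lem:symbol}(ii) gives $\sigma(\theta/2)\le\sigma(\theta)/2\le z$, so $\kappa(2z)\le2\kappa(z)$. It also gives $\kappa(z)\le z$. Hence $\Psi'\le1=\Psi'(0)$, and Theorems \ref{thm:gap} and \ref{thm:obs} apply.
\end{proof}

For $p=1$, this corollary concerns ordinary linear finite elements with consistent mass on the nodes $2^{j/n}-1$.

\section{Conclusions, further comments, and future work}\label{sec:concl}

For $\phi\in\mathbf C_{[0,1]}$, the GLT symbol determines the individual gaps asymptotically, apart from the effect of $2m$ boundary modes. The quantity $2\Psi'(y)$ can be read as the time that a numerical wave of frequency $ny$ needs to return to the fine end. Its maximum governs both the smallest gap and the observability time. The boundary modes are invisible to the symbol, and so to the average gap of \cite{BS}. In the standard spaces of degree $p\ge3$, they destroy uniform observability above the ratio $r_p$, even after the outliers have been filtered out.

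Several cases remain open. We have not decided the uniform gap when $r_\phi>r_p$ and $\Psi(\rho_1/a_1)/\pi$ is rational, although Theorem \ref{thm:obs}(ii) shows that observability fails there too. We have not treated the critical time $T=T_*$, or the separation of the outliers from one another. Finally, the reduced conditions are imposed in the parametric variable, and we make no claim about their order of approximation under a nonlinear $\phi$. It would be useful to extend the gap law to reduced conditions imposed in the physical variable.

\end{document}
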